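# Dimension-free bounds on joint diagonalization from a weighted commutator norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an explicit weighted Frobenius norm of the commutator of two self-adjoint matrices, with weights depending on the pair. For real symmetric pairs, its square $\Phi$ equals the least joint diagonalization error $J$ up to absolute constant factors. For non-commuting complex self-adjoint pairs of unit Frobenius norm, $c\Phi\le J\le C\Phi\log(2+1/\Phi)$. No constant depends on the dimension.

## 1 Introduction

Lin's theorem [14] says that two almost commuting self-adjoint contractions lie near a commuting pair. Motivated by signal processing [4] and shape analysis [12], Glashoff and Bronstein [7] asked how the commutator controls the least off-diagonal error $J(A,B)$ attainable in a common orthonormal basis. For self-adjoint $n\times n$ matrices of unit Frobenius norm, with $\delta=\|[A,B]\|_F$, they proved
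$$\tfrac14\delta^2\le J(A,B)\le n\,\epsilon_2(\delta),\qquad \lim_{x\to0}\epsilon_2(x)=0 .$$

The upper bound has since been sharpened. The theorem of Kachkovskiy and Safarov [11] gives $J\le Cn\|[A,B]\|_2$. Bansil and Kachkovskiy [2], improving on [8, 5], obtain $J\le24n^{2/3}\delta^{2/3}$. However, no bounds in terms of $\delta$ and $n$ can close the gap: two real pairs with the same $\delta$ and $n$ can have errors differing by a factor $n/2$ (Remark 3.4).

We show that the gap closes when the entries of the commutator are suitably weighted. *For every real symmetric pair, $J$ is the squared weighted norm of the commutator, up to absolute constants.* Hence no other upper or lower bound can beat ours by more than a constant factor on any such pair. For normalized complex pairs, the factor $n$ also disappears, and the two sides differ by a logarithm. We also find the optimal replacement for the lower bound $\delta^2/4$.

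The proofs use Henrici's departure from normality [10], Girko's Hermitization [6], and Gurvits's inequality for mixed discriminants [9]. Regularizing a non-normal matrix by a random perturbation is a known idea [15, 1]. Here the perturbation is adapted to the matrix.

## 2 Background

We write $\|X\|_F$, $\|X\|_2$, $\|X\|_1$ for the Frobenius, operator and trace norms, $s_1(X)\ge s_2(X)\ge\dots$ for the singular values, and $|X|=(X^*X)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $dz$ is area measure on $\mathbb C$. We use freely the min-max principle, Weyl's inequalities, operator monotonicity of the square root, and the mixed Schwarz inequality
$$|x^*Xy|^2\le(x^*|X^*|x)\,(y^*|X|y).$$

For self-adjoint $A,B$, let
$$J(A,B)=\min_{U^*U=I}\ \mathrm{off}(U^*AU)+\mathrm{off}(U^*BU),\qquad \mathrm{off}(X)=\sum_{j\ne k}|x_{jk}|^2 .$$
For real symmetric $A,B$, let $J_{\mathbb R}\ge J$ be the same minimum over real orthogonal matrices.

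Put $T=A+iB$. Then $J=J(T)$ is the squared Frobenius distance from $T$ to the normal matrices. Likewise, $J_{\mathbb R}(T)$ is the squared distance to the matrices $ODO^\top$ with $O$ real orthogonal and $D$ complex diagonal. If $\alpha_j(T)$ are the eigenvalues of $T$, the Schur form gives
$$J(T)\le \mathrm{dep}(T):=\|T\|_F^2-\sum_j|\alpha_j(T)|^2 .$$

For $z$ outside the spectrum of $T$, set
$$T_z=T-zI,\qquad P=|T_z|,\qquad Q=|T_z^*|,\qquad \Lambda=P+Q .$$
Let $\lambda_j(z)$ and $u_j(z)$ be the eigenvalues and orthonormal eigenvectors of $\Lambda$. The *squared weighted commutator norm* is
$$\Phi(A,B)=16\int_{\mathbb C}\sum_{j,k}\frac{|u_j^*[A,B]u_k|^2}{\lambda_j\lambda_k(\lambda_j+\lambda_k)^2}\,dz .$$
Since $\Lambda(P-Q)+(P-Q)\Lambda=2(P^2-Q^2)=4i[A,B]$, we have
$$\Phi=\int\|\Gamma\|_F^2\,dz,\qquad \Gamma=\Lambda^{-1/2}(P-Q)\Lambda^{-1/2}.$$
The eigenvalues $\gamma_j$ of $\Gamma$ lie in $(-1,1)$, because
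$$P=\tfrac12\Lambda^{1/2}(I+\Gamma)\Lambda^{1/2},\qquad Q=\tfrac12\Lambda^{1/2}(I-\Gamma)\Lambda^{1/2}.\tag{1}$$

**Theorem 2.1 (main theorem).** *There are absolute constants $c,C>0$ such that the following hold for every $n$.*

*(a) For all real symmetric $n\times n$ matrices $A,B$,*
$$c\,\Phi\le J\le J_{\mathbb R}\le C\,\Phi .$$

*(b) For all non-commuting self-adjoint $n\times n$ matrices with $\|A\|_F=\|B\|_F=1$,*
$$c\,\Phi\le J\le C\,\Phi\,\log\bigl(2+\min\{n,1/\Phi\}\bigr).$$

Section 3 proves the lower bounds and Section 4 the upper bounds. Throughout, we ignore the finitely many $z$ at which a matrix to be inverted is singular.

## 3 Lower bound

**Theorem 3.1 (lower bound).** *For all self-adjoint $A,B$, we have $\Phi(A,B)\le CJ(A,B)$.*

We measure matrices by
$$\tau(Z)=\sum_j\min\{1,s_j(Z)^2\}=\int_0^1 2t\,\#\{j:s_j(Z)>t\}\,dt .$$
This quantity is at most $\|Z\|_F^2$ and at most $\|Z\|_1$, and it does not increase on passing to a submatrix. Moreover, $\tau(Z+Z')\le4\tau(Z)+4\tau(Z')$, and $\tau(aZ)\le a^2\tau(Z)$ for $a\ge1$. If $-Y\le Z\le Y$, then $\tau(Z)\le2\tau(Y)$.

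**Lemma 3.2.** *Let $N$ be normal and $H$ self-adjoint. Put $M=|N-zI|$ and*
$$K=K(H)=M^{-1/2}(M^2+H^2)^{1/2}M^{-1/2}-I\ge0 .$$
*Then $\int\tau(K)\,dz\le C\|H\|_F^2$.*

*Proof.* For $r>0$, let
$$f_r=(M^2+r^2)^{-1},\qquad m_r=I+Hf_rH,\qquad \beta_r=r^2\|m_r^{-1/2}Hf_r^2Hm_r^{-1/2}\|_F .$$
Regard $m=m_{|w|}$ as a function of $x=(z,w)\in\mathbb C^2=\mathbb R^4$. It is harmonic away from the poles $(d_j,0)$, where $d_j$ are the eigenvalues of $N$. (This is a matrix version of the potential in the 't Hooft ansatz.) Keeping only the radial derivative in $w$, we get
$$-\nabla^2\log\det m=\sum_{a=1}^4\|m^{-1/2}(\partial_am)m^{-1/2}\|_F^2\ge4\beta_r^2/r^2 .$$

At distance $s$ from the set of poles, $\pm\partial_am\le2m/s$, so small spheres about the poles contribute no flux in the limit. At infinity, $\nabla\log\det m=-2\|H\|_F^2x/|x|^4+O(|x|^{-4})$. Thus the left side integrates to $4\pi^2\|H\|_F^2$, and
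$$\int\!\!\int_0^\infty\beta_r^2\,\frac{dr}r\,dz\le\frac\pi2\|H\|_F^2.\tag{2}$$

By the Woodbury identity,
$$Y_r:=f_r-(M^2+H^2+r^2)^{-1}=f_rHm_r^{-1}Hf_r .$$
The integral formulas for the square root and its inverse give
$$K=\frac2\pi\int_0^\infty r^2M^{-1/2}Y_rM^{-1/2}dr,\qquad K(I+K)^{-1}=\frac2\pi\int_0^\infty M^{1/2}Y_rM^{1/2}dr.\tag{3}$$
Hence, with $V_r=(rM)^{1/2}f_rHm_r^{-1/2}$,
$$\tau(K)\le4\|K(I+K)^{-1}\|_F^2\le C\iint_{r\le\rho}\|V_r^*V_\rho\|_F^2\,\frac{dr}r\frac{d\rho}\rho .$$

For scalars $y>0$,
$$\frac{ry\,(y/r)^{\pm1/2}}{(y^2+r^2)^2}\le\frac{r^{1/2}}{(y^2+r^2)^{5/4}}\le C\int_r^\infty\Bigl(\frac rs\Bigr)^{1/2}\frac{s^2}{(y^2+s^2)^2}\,\frac{ds}s .$$
For the second inequality, integrate only over $1\le s/\sqrt{y^2+r^2}\le2$. Since $m_r\ge m_s$ for $s\ge r$, it follows that
$$\|V_r^*(M/r)^{\pm1/2}V_r\|_F\le Cb_r,\qquad b_r:=\int_r^\infty(r/s)^{1/2}\beta_s\,\frac{ds}s .$$
Apply $\|X^*Y\|_F^2\le\|X^*X\|_F\|Y^*Y\|_F$ to $X=(M/r)^{1/4}V_r$ and $Y=(M/\rho)^{-1/4}V_\rho$. This gives
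$$\|V_r^*V_\rho\|_F^2\le C(r/\rho)^{1/2}b_rb_\rho .$$
Two applications of Young's convolution inequality in the variable $\log r$ yield $\tau(K)\le C\int\beta_r^2\,dr/r$. Now use (2). ∎

*Proof of Theorem 3.1.* Let $N$ be a nearest normal matrix to $T$, with eigenvalues $d_j$. Put $E=T-N$, $N_z=N-zI$ and $M=|N_z|$. We first show that
$$\int\tau(Z_0)\,dz\le C\|E\|_F^2,\qquad Z_0=M^{-1/2}(P-Q)M^{-1/2},\tag{4}$$
and then replace $M$ by $\Lambda$.

**Step 1: expansion.** Let
$$\mathcal N=\begin{pmatrix}0&N_z^*\\N_z&0\end{pmatrix},\qquad \mathcal E=\begin{pmatrix}0&E^*\\E&0\end{pmatrix},\qquad \mathcal M=|\mathcal N|=M\oplus M,$$
and put $G_0=(\mathcal N-ir)^{-1}$, $G=(\mathcal N+\mathcal E-ir)^{-1}$. In Steps 1 and 2, the symbols $f_r,m_r,Y_r,K$ refer to Lemma 3.2 applied to $N\oplus N$ and $\mathcal E$. Writing $\operatorname{Im}X=(X-X^*)/2i$, we have
$$P\oplus Q-\mathcal M=-\frac2\pi\int_0^\infty r\operatorname{Im}(G-G_0)\,dr .$$

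Let $\chi$ be the spectral projection of $|\mathcal E|$ onto $(r,\infty)$. Put $Z=r(G-(\mathcal E\chi)^\dagger)$, where $\dagger$ denotes the pseudoinverse. The resolvent identity gives
$$r(G-G_0)=-rG_0\mathcal EG_0+rG_0\mathcal E\chi G_0+G_0\mathcal EZ\mathcal EG_0 .$$
The three terms, in this order, give a decomposition
$$\mathcal M^{-1/2}(P\oplus Q-\mathcal M)\mathcal M^{-1/2}=Z_1+Z_2+Z_3 .$$
The matrix $Z_0$ is the difference of the two diagonal blocks of this sum.

**Step 2: the three terms.** We have $\operatorname{Im}(G_0\mathcal EG_0)=rf_r(\mathcal N\mathcal E+\mathcal E\mathcal N)f_r$. Integrating in an eigenbasis of $N$, we find that the difference of the diagonal blocks of $Z_1$ has entries
$$\frac{([N^*,E]+[E^*,N])_{jk}}{|z-d_j|^{1/2}|z-d_k|^{1/2}\,(|z-d_j|+|z-d_k|)} .$$
The numerator has modulus at most $|d_j-d_k|(|E_{jk}|+|E_{kj}|)$. By scaling, the inverse square of the denominator has integral $C|d_j-d_k|^{-2}$ when $d_j\neq d_k$. So the squared Frobenius norm of this difference has integral at most $C\|E\|_F^2$.

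For $Z_2$, let $e_j,w_j$ be the eigenvalues and orthonormal eigenvectors of $\mathcal E$. Since $\int\mathcal M^{-1}f_r\,dz=(\pi^2/r)I$,
$$\int\|Z_2\|_1\,dz\le\frac2\pi\sum_j|e_j|\int_0^{|e_j|}r\int w_j^*\mathcal M^{-1}f_rw_j\,dz\,dr=2\pi\|\mathcal E\|_F^2 .$$

For $Z_3$, note that $\|Z\|_2\le2$ and
$$G_0\mathcal EZ=r\bigl(G_0(I-\chi)-G\bigr),\qquad Z\mathcal EG_0=r\bigl((I-\chi)G_0-G\bigr),$$
$$G_0\mathcal EZ\mathcal EG_0=r\bigl(G_0\mathcal E(I-\chi)G_0+G-G_0\bigr).$$
These have norms at most $2$, $2$ and $3$. As $f_r=G_0^*G_0=G_0G_0^*$,
$$\|m_r^{1/2}Zm_r^{1/2}\|_2=\left\|\begin{pmatrix}I\\G_0\mathcal E\end{pmatrix}Z\begin{pmatrix}I&\mathcal EG_0\end{pmatrix}\right\|_2\le9 .$$
Using $G_0=(\mathcal N+ir)f_r$, we obtain
$$\pm\operatorname{Im}(G_0\mathcal EZ\mathcal EG_0)\le\tfrac92\bigl(G_0\mathcal Em_r^{-1}\mathcal EG_0^*+G_0^*\mathcal Em_r^{-1}\mathcal EG_0\bigr)=9(r^2Y_r+\mathcal NY_r\mathcal N).$$
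By (3), $\pm Z_3\le9(K+\mathcal UK\mathcal U)$, where $\mathcal U=\operatorname{sgn}\mathcal N$ is unitary. Lemma 3.2 gives $\int\tau(Z_3)\,dz\le C\|E\|_F^2$. This proves (4).

**Step 3: replacing $M$ by $\Lambda$.** Put $H=(E^*E+EE^*)^{1/2}$. Then $\|H\|_F^2=2\|E\|_F^2$, and
$$|x^*Ey|^2\le(x^*Hx)(y^*Hy),\qquad P,Q\le\sqrt2\,(M^2+H^2)^{1/2}.\tag{5}$$
There is a subspace $\mathcal S_0$ of codimension at most $\tau(K(8H))$ on which
$$y^*(M^2+64H^2)^{1/2}y\le2y^*My .$$
Write $N_z=\Omega M$, with $\Omega$ unitary and commuting with $M$, and let $\mathcal S=\mathcal S_0\cap\Omega^*\mathcal S_0$.

Take $y\in\mathcal S$ with $y^*My=1$, and put $x=\Omega y$. Then $x^*N_zy=1$, while (5) gives $|x^*Ey|\le1/4$ and $x^*Qx\le2\sqrt2$. Therefore
$$9/16\le|x^*T_zy|^2\le2\sqrt2\,y^*Py .$$
Thus $y^*\Lambda y\ge y^*My/6$ on $\mathcal S$. The min-max principle, applied to each sign, gives
$$\#\{j:|\gamma_j|>t\}\le2\operatorname{codim}\mathcal S+\#\{j:s_j(Z_0)>t/6\}.$$
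Hence $\|\Gamma\|_F^2\le4\tau(K(8H))+36\tau(Z_0)$. Integrate, and apply Lemma 3.2 and (4). ∎

For the unweighted norm, the best lower bound can be found exactly. It is an analogue for $J$ of the bound on $\mathrm{dep}$ in [13].

**Proposition 3.3.** *Let $A,B$ be self-adjoint with $\|A\|_F=\|B\|_F=1$, and let $\delta=\|[A,B]\|_F$. Then*
$$J\ge1-\sqrt{1-\delta^2/2}.$$
*For every $n\ge2$ and $\delta\in[0,\sqrt2]$, some real pair attains equality.*

*Proof.* Assume $J>0$. Diagonalizing $A$ shows that $J\le1$. In an optimal basis, split $A=D_1+X$ and $B=D_2+Y$ into diagonal and off-diagonal parts. The matrix $s^{-1}[D_1+sX,D_2+sY]$ is affine in $s$.

As in [7], we use the Böttcher–Wenzel inequality $\|[V,W]\|_F\le\sqrt2\|V\|_F\|W\|_F$ [3]. It bounds the norm of this affine function by $(2-J+s^2J)/(\sqrt2|s|)$. At $s=\pm\sqrt{(2-J)/J}$, the bound equals $\sqrt{2J(2-J)}$. The point $s=1$ lies between these two values, so convexity gives $\delta^2\le2J(2-J)$, which is the claim.

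For equality, let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\sigma_3=\mathrm{diag}(1,-1)$ and $0\le t\le\pi/2$. Take $A,B=(\cos\frac t2\,\sigma_3\pm\sin\frac t2\,\sigma_1)/\sqrt2$, padded with zeros. Then $\delta^2=2\sin^2t$ and $J\le1-\cos t$. ∎

**Remark 3.4.** For even $n$, the pair $n^{-1/2}\sigma_3\otimes I_{n/2}$, $n^{-1/2}\sigma_1\otimes I_{n/2}$ has $\delta=2/\sqrt n$ and $T^2=0$. Thus $T$ consists of one off-diagonal block in a suitable orthogonal splitting. The two off-diagonal blocks of a normal matrix have the same Frobenius norm $y$, so $J\ge\min_y((\sqrt2-y)^2+y^2)=1$. The extremal pair of Proposition 3.3 with the same $\delta$ has $J\le2/n$.

## 4 Upper bound

**Theorem 4.1 (upper bound).** *Real symmetric pairs satisfy $J_{\mathbb R}\le C\Phi$. Self-adjoint pairs satisfy $J\le C\Phi\log(2+n)$. If moreover $\|A\|_F=\|B\|_F=1$ and $\Phi>0$, they satisfy $J\le C\Phi\log(2+1/\Phi)$.*

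The idea is to find a small perturbation of $T$ with small departure from normality. We need one known theorem and three lemmas.

**Theorem 4.2 (Gurvits [9]).** *Let $R_1,\dots,R_m$ be positive semidefinite Hermitian $m\times m$ matrices with $\sum R_i=I$ and $\operatorname{tr}R_i=1$. Then the coefficient of $x_1\cdots x_m$ in $\det(\sum x_iR_i)$ is at least $m!/m^m$.*

**Lemma 4.3.** *Let $S=S^\top$ be a complex $m\times m$ matrix. Count the empty minor as $1$.*

*(a) Some principal minor of $S$ has modulus at least $(2e)^{-m/2}$ times that of every minor of $S$.*

*(b) $J_{\mathbb R}(S)\le\mathrm{dep}(S)$.*

*Proof.* (a) Put $F=I+S^*S$ and $R_i=F^{-1/2}(e_ie_i^*+S^*e_ie_i^*S)F^{-1/2}$, where $e_i$ is the standard basis. These matrices sum to $I$. Symmetry gives $SF^{-1}S^*=I-\overline{F^{-1}}$, so each has trace one. Theorem 4.2 and the Cauchy–Binet formula give
$$\sum_{\mathcal I}|\det S_{\mathcal I\mathcal I}|^2\ge e^{-m}\det F .$$
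The sum has $2^m$ terms, and $\det F$ is the sum of the squared moduli of all minors of $S$.

(b) By continuity, assume that $S$ has simple spectrum. Then $S=VDV^{-1}$ with $D$ diagonal and $V^\top V=I$. Write $V=OW$ with $O$ unitary and $W>0$. Uniqueness of the polar decomposition, applied to $V=(V^\top)^{-1}$, shows that $O$ is real. Hence $J_{\mathbb R}(S)\le\|WDW^{-1}-D\|_F^2$.

Pass to an eigenbasis of $W$, with eigenvalues $w_a$, and put $x_{ab}=\log(w_a/w_b)$. Normality of $D$ gives $\sum|D_{ab}|^2x_{ab}=0$. Since $(e^x-1)^2\le e^{2x}-1-2x$,
$$\|WDW^{-1}-D\|_F^2\le\|WDW^{-1}\|_F^2-\|D\|_F^2=\mathrm{dep}(S).\qquad∎$$

For positive definite $P,Q$, define
$$R_r(P)=r^2(P^2+r^2)^{-1},\qquad \Delta(P,Q)=\int_0^\infty\|R_r(P)-R_r(Q)\|_F^2\,\frac{dr}r .$$

**Lemma 4.4.** *Every square matrix $T$ satisfies $\pi\,\mathrm{dep}(T)=\int\Delta(|T_z|,|T_z^*|)\,dz$.*

*Proof.* Let $u=\log\det(P^2+t)$, $f_+=(P^2+t)^{-1}$ and $f_-=(Q^2+t)^{-1}$. Differentiation gives
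$$u_{tt}=-\operatorname{tr}f_+^2=-\operatorname{tr}f_-^2,\qquad u_{z\bar z}=t\operatorname{tr}f_+f_- .$$
So $\frac t2\|f_+-f_-\|_F^2=-(tu_{tt}+u_{z\bar z})$, and the integral of this over $t>0$ is $\Delta(P,Q)$. The expression is unchanged if $u$ is replaced by
$$w=u-\sum_j\log(|z-\alpha_j(T)|^2+t).$$

Expanding the logarithms for large $\rho^2=|z|^2+t$ gives $w=\mathrm{dep}(T)\,t\rho^{-4}+O(\rho^{-3})$. Also $w_t,w_{tt},\nabla_zw=O(|z|^{-3})$, locally uniformly in $t>0$. Thus $W(t)=\int w\,dz$ tends to $\pi\,\mathrm{dep}(T)$ as $t\to\infty$. It tends to $0$ as $t\to0$, by dominated convergence.

Since $\int w_{z\bar z}\,dz=0$, we have $-W''=\frac12\int\|f_+-f_-\|_F^2\,dz$. So $W$ is bounded and concave, and $tW'\to0$ at both ends. The required integral equals $-\int_0^\infty tW''dt=[W-tW']_0^\infty=\pi\,\mathrm{dep}(T)$. ∎

**Lemma 4.5.** *For positive definite $P,Q$, with $\Gamma$ as in (1),*
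$$\Delta(P,Q)\le g+C\|\Gamma\|_F^2,\qquad g:=\sum_{|\gamma_j|>1/2}\log\frac1{1-|\gamma_j|}.$$

The coefficient of $g$ must be exactly one, because this term will be cancelled.

*Proof.* Let $S=\frac12\Lambda^{1/2}(I+|\Gamma|)\Lambda^{1/2}$, so that $S\ge P$ and $S\ge Q$. We claim that
$$\Delta(P,Q)\le\Delta(P,S)+\Delta(Q,S).\tag{6}$$
Put $F_P(\zeta)=\zeta[(P+\zeta)^{-1}-(S+\zeta)^{-1}]$, and define $F_Q$ similarly. The Hermitian part of $F_P(ir)$ is $R_r(P)-R_r(S)$. So the right side of (6) minus the left side equals
$$\operatorname{Re}\int_0^\infty\operatorname{tr}F_P(ir)F_Q(ir)\,\frac{dr}r+\operatorname{Re}\int_0^\infty\operatorname{tr}F_P(ir)F_Q(ir)^*\,\frac{dr}r .$$

The function $\operatorname{tr}F_PF_Q$ is analytic in the first quadrant. It is $O(|\zeta|^2)$ at zero and $O(|\zeta|^{-2})$ at infinity. We may therefore rotate the first integral to the positive axis, where $F_P,F_Q\ge0$. That integral is nonnegative.

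For the second, put $L=S-P\ge0$. The resolvent identity gives $F_P(ir)=ir(S+ir)^{-1}(a-ib)(S+ir)^{-1}$, where
$$a=L+LP(P^2+r^2)^{-1}L\ge0,\qquad b=rL(P^2+r^2)^{-1}L\ge0 .$$
Let $a',b'$ be the corresponding matrices for $Q$, and let $h=(S^2+r^2)^{-1}$. Then
$$\operatorname{Re}\operatorname{tr}F_PF_Q^*=r^2\operatorname{tr}(aha'h+bhb'h)\ge0 .$$
This proves (6).

For scalars $p,s>0$ and $x=\log(s/p)$, direct integration gives
$$\Delta(p,s)=x\coth x-1=x-1+e^{-x}\frac x{\sinh x}\le\log\frac sp-1+\frac ps .$$
Sum this over pairs of eigenvalues of $P$ and $S$, weighted by the squared overlaps of their eigenvectors. We get
$$\Delta(P,S)\le\operatorname{tr}(PS^{-1})-n-\log\det(PS^{-1}),$$
and likewise for $Q$. By (1) and (6),
$$\Delta(P,Q)\le\sum_j(\mu_j-1+e^{-\mu_j}),\qquad \mu_j=\log\frac{1+|\gamma_j|}{1-|\gamma_j|}.$$
A term with $|\gamma_j|\le1/2$ is at most $C\gamma_j^2$. Any other term is at most $\log\frac1{1-|\gamma_j|}+\log2$. ∎

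*Proof of Theorem 4.1.* Let $N$ attain $\varepsilon:=J_{\mathbb R}$ in the real case, and $\varepsilon:=J$ otherwise. Then $\|N\|_F^2+\varepsilon=\|T\|_F^2$. Define $E=T-N$, $M$ and $H$ as in Section 3, so that (5) holds. In the real case, $H$ and the spectral projections of $N$ are real.

Fix $0<\eta\le1/2$. Let $k=k(z)$ be the number of $j$ with $|\gamma_j|>1/2$. Then $\int k\,dz\le4\Phi$.

**Step 1: the directions to be perturbed.** For a half-open dyadic square $q$ of side $\ell(q)$, let $\Pi_q$ be the corresponding spectral projection of $N$. Put
$$H_q=\Pi_q\,\varphi(H/\ell(q))\,\Pi_q,\qquad \varphi(t)=t^{1/2}+t^{3/2},\qquad\theta=1/2240 .$$
Choose an orthonormal basis of the spectral subspace of $H_q$ for $(2\theta,\infty)$, real in the real case. It has at most $\theta^{-1}\operatorname{tr}\Pi_q(\varphi(H/\ell(q))-\theta)_+$ elements.

List these vectors, over all squares, as $a_i$, and let $\ell_i$ be the side of the square of $a_i$. Summing geometric series for each eigenvalue of $H$, we obtain
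$$\sum_i\ell_i^2\le\theta^{-1}\sum_{\ell\in2^{\mathbb Z}}\ell^2\operatorname{tr}(\varphi(H/\ell)-\theta)_+\le C\varepsilon.\tag{7}$$

Let $\mathcal W(z)$ be the Whitney partition of $\mathbb C\setminus\{z\}$ into maximal dyadic squares with $\operatorname{dist}(z,q)\ge\ell(q)$. Each such square lies within $5\ell(q)$ of $z$, so there are at most $80$ of each size. The matrix $M_0=\sum_{q\in\mathcal W(z)}\ell(q)\Pi_q$ satisfies $M_0\le M\le5M_0$.

The $a_i$ belonging to squares of $\mathcal W(z)$ are orthonormal. Let $\mathcal K$ be their span and $\nu(z)$ their number. By (7), $\int\nu\,dz\le C\varepsilon$. On these indices, define
$$\Theta_{ij}=\sqrt{\ell_i\ell_j}\;a_i^*T_z^{-1}a_j .$$
Let $\mathfrak m(z)\ge1$ be the largest modulus of a minor of $\Theta$ of order at most $k$.

Put $K_0=M_0^{-1/2}HM_0^{-1/2}$. Let $w$ be a unit eigenvector of $H$ with eigenvalue $h>0$, and write $t_q=h/\ell(q)$. Summing over $q\in\mathcal W(z)$, Cauchy–Schwarz gives
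$$\Bigl|\sum_qt_q^{1/2}w^*\Pi_qx\Bigr|^2\le\sum_q\frac{t_q}{\varphi(t_q)}\cdot\sum_q\varphi(t_q)|w^*\Pi_qx|^2 .$$
The first factor is at most $80\cdot7$. Summing over an eigenbasis of $H$ yields $K_0\le560\sum_{q\in\mathcal W(z)}H_q$. Hence the compression of $K_0$ to $\mathcal K^\perp$ has norm at most $1/2$.

**Step 2: the departure is controlled by minors.** We claim that
$$\pi\,\mathrm{dep}(T)\le\int2\log\mathfrak m\,dz+C\bigl(\Phi\log(1/\eta)+\eta\varepsilon\bigr).\tag{8}$$
Write
$$p_k(Z)=\prod_{j\le k}\max\{1,s_j(Z)\}=\max_{0\le l\le k}\|\wedge^lZ\|_2 .$$
This is submultiplicative, and $p_k(Z+Z')\le(1+\|Z'\|_2)^kp_k(Z)$.

The polar decomposition gives $T_z=Q^{1/2}UP^{1/2}$ with $U$ unitary. By (1),
$$\Lambda^{1/2}T_z^{-1}\Lambda^{1/2}=X_+U'X_-,\qquad X_\pm=\sqrt2\,(I\pm\Gamma)^{-1/2}\ge I,$$
with $U'$ unitary. Let $\mathcal S_\pm$ be the spectral subspaces where $\pm\Gamma>1/2$. Choose a $k$-dimensional space $\mathcal S$ containing $\mathcal S_+$ and $U'^*\mathcal S_-$.

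The map $X_-:X_-^{-1}\mathcal S\to\mathcal S$ expands volume by at least $\prod_{\gamma_j>1/2}(1-\gamma_j)^{-1/2}$. The restriction of $X_+$ to $U'\mathcal S$ expands it by at least $\prod_{\gamma_j<-1/2}(1+\gamma_j)^{-1/2}$. Therefore
$$e^{g/2}\le p_k(\Lambda^{1/2}T_z^{-1}\Lambda^{1/2}).\tag{9}$$

Now write, relative to $\mathcal K\oplus\mathcal K^\perp$,
$$\widetilde T:=M_0^{-1/2}T_zM_0^{-1/2}=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}.$$
By (5), $\widetilde T=M_0^{-1}N_z+K_0^{1/2}\Xi K_0^{1/2}$ for some contraction $\Xi$. The block of $M_0^{-1}N_z$ belonging to $q$ has numerical range in the convex set $(q-z)/\ell(q)$, at distance at least one from zero. The space $\mathcal K^\perp$ splits along these blocks. With Step 1, this gives $\|T_{22}^{-1}\|_2\le2$. The upper left block of $\widetilde T^{-1}$ is $\Theta$, so
$$\widetilde T^{-1}=\begin{pmatrix}I\\-T_{22}^{-1}T_{21}\end{pmatrix}\Theta\begin{pmatrix}I&-T_{12}T_{22}^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&T_{22}^{-1}\end{pmatrix}.$$

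Let $\kappa_1\ge\kappa_2\ge\dots\ge1$ be the eigenvalues of $I+K(H)$. Both $H$ and $\Lambda$ are at most $C(M^2+H^2)^{1/2}$. Hence $K_0^{1/2}$ and $\Lambda^{1/2}M_0^{-1/2}$ have $j$-th singular value at most $C\kappa_j^{1/2}$. Since $K_0^{1/2}$ is a contraction on $\mathcal K^\perp$, the same bound holds for $T_{12}$ and $T_{21}$, and so for the two factors surrounding $\Theta$. Thus (9) gives
$$e^{g/2}\le C^k(\kappa_1\cdots\kappa_k)^2\,p_k(\Theta).$$
The entries of $\wedge^l\Theta$ are minors, and $\binom\nu l\le e^{\eta\nu}\eta^{-l}$. So $p_k(\Theta)\le e^{\eta\nu}\eta^{-k}\mathfrak m$, and
$$g\le2\log\mathfrak m+Ck\log(1/\eta)+2\eta\nu+4\sum_j\log_+(\eta\kappa_j).$$

For $t\ge2$, we have $I+K(H)\le\frac t2(I+K(2H/t))$. Lemma 3.2 then gives $\int\#\{j:\kappa_j>t\}\,dz\le C\varepsilon/t^2$. Hence the last sum has integral at most $C\eta^2\varepsilon$. Lemmas 4.4 and 4.5 now give (8).

**Step 3: random perturbations.** Let $X$ be a square-integrable random matrix with mean zero, complex symmetric in the real case. Suppose that, for some function $L\ge0$,
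$$G_X(z):=\mathbb E\log\left|\frac{\det(T_z+X)}{\det T_z}\right|^2\ge2\log\mathfrak m(z)-L(z).\tag{10}$$
We have $\int_{|z|<R}\log|1-\alpha/z|^2dz\le\pi|\alpha|^2$, with equality if $|\alpha|\le R$. So for large $R$,
$$\frac1\pi\int_{|z|<R}G_X\,dz\le\mathbb E\sum_j|\alpha_j(T+X)|^2-\sum_j|\alpha_j(T)|^2 .$$
The right side equals $\mathrm{dep}(T)+\mathbb E\|X\|_F^2-\mathbb E\,\mathrm{dep}(T+X)$. Also $\varepsilon\le2\|X\|_F^2+2\,\mathrm{dep}(T+X)$, by the Schur form or by Lemma 4.3(b). Let $R\to\infty$ and use (8). The integrals of $\log\mathfrak m$ cancel, leaving
$$\varepsilon\le C\Bigl(\mathbb E\|X\|_F^2+\Phi\log(1/\eta)+\eta\varepsilon+\int L\,dz\Bigr).\tag{11}$$

To verify (10), we use two consequences of Jensen's formula.

- The mean of $\log|p|$ over the unit circle is at least the logarithm of the modulus of the constant coefficient of the polynomial $p$, and likewise of its leading coefficient.
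- Consequently, deleting from $X$ an independent summand whose law is invariant under multiplication by phases cannot increase $G_X(z)$.

All random series below converge in mean square.

**Step 4: real pairs.** Let
$$X=\eta\sum_i\ell_i\omega_i\,a_ia_i^\top,$$
with $\omega_i$ independent and uniform on the unit circle. By (7), $\mathbb E\|X\|_F^2\le C\eta^2\varepsilon$.

Fix $z$, and delete the terms not belonging to $\mathcal W(z)$. The determinant ratio in (10) becomes
$$\sum_{\mathcal I}\eta^{|\mathcal I|}\det\Theta_{\mathcal I\mathcal I}\prod_{i\in\mathcal I}\omega_i .$$
This has degree at most one in each variable. Applying Jensen's formula one variable at a time gives $G_X\ge2\log(\eta^{|\mathcal I|}|\det\Theta_{\mathcal I\mathcal I}|)$ for every $\mathcal I$.

Here $\Theta$ is symmetric, and a minor attaining $\mathfrak m$ lies in a principal submatrix of order at most $2k$. Lemma 4.3(a), applied to that submatrix, gives (10) with $L=Ck\log(1/\eta)$. By (11),
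$$\varepsilon\le C\Phi\log(1/\eta)+C\eta\varepsilon .$$
A sufficiently small absolute $\eta$ yields $J_{\mathbb R}\le C\Phi$.

**Step 5: complex pairs.** We use matrices of the form
$$\sigma\sum_{i,j}\sqrt{v_iv_j}\;\xi_{ij}\,a_ia_j^*,\tag{12}$$
where $\sigma,v_i>0$ and the $\xi_{ij}$ are independent standard complex Gaussians. The expected squared Frobenius norm of (12) is $\sigma^2(\sum v_i)^2$.

Suppose $X$ has (12) as a summand, the rest being independent and phase invariant, and that (12) includes all indices belonging to $\mathcal W(z)$. Let $\det\Theta_{\mathcal I'\mathcal I}$ attain $\mathfrak m$, with order $l\le k$. Keep only the terms with $i\in\mathcal I$ and $j\in\mathcal I'$. Multiply them by a common phase and pass to the leading coefficient.

By Gram–Schmidt, the squared modulus of an $l\times l$ Gaussian determinant is a product of Gamma variables of shapes $1,\dots,l$. Its expected logarithm is therefore at least $\log l!-l$. We obtain
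$$G_X\ge2\log\mathfrak m+\log(\sigma^{2l}l!)-l-\sum_{i\in\mathcal I}\log\frac{\ell_i}{v_i}-\sum_{j\in\mathcal I'}\log\frac{\ell_j}{v_j}.\tag{13}$$

*The bound with $\log(2+n)$.* Let $X$ be (12) over all indices, with $v_i=\ell_i$ and $\sigma^2=\eta^2/n$. At most $\min\{n,C\varepsilon/\ell^2\}$ indices have $\ell_i=\ell$. So $\sum\ell_i\le C\sqrt{n\varepsilon}$ and $\mathbb E\|X\|_F^2\le C\eta^2\varepsilon$. By (13), we may take $L=Ck\log(n/\eta)$. A small absolute $\eta$ in (11) gives $J\le C\Phi\log(2+n)$.

*The dimension-free bound.* Assume $\|T\|_F^2=2$. For $\rho\in2^{\mathbb Z}$, let $\mathcal I_\rho$ consist of the indices belonging to $\mathcal W(z)$ for some $z$ with $\rho\le|z|<2\rho$. Put
$$S_\rho=\sum_{i\in\mathcal I_\rho}\min\{\ell_i,\rho\}.$$
Let $n_\rho$ count the eigenvalues of $N$ in the annulus $\rho/2\le|w|\le3\rho$. If $i\in\mathcal I_\rho$ and $\ell_i\le\rho/10$, its square lies in this annulus. There are at most $n_\rho$ such indices of each side length. Thus $S_\rho\le\rho n_\rho+\rho\,\#\{i:\ell_i>\rho/10\}$, and (7) gives
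$$\sum_\rho\rho S_\rho\le C(\|N\|_F^2+\varepsilon)\le C .$$

Let $X$ be a sum of independent matrices (12), one for each nonempty $\mathcal I_\rho$, with $v_i=\min\{\ell_i,\rho\}$ and $\sigma^2=\eta^2\rho/S_\rho$. Then $\mathbb E\|X\|_F^2\le C\eta^2$.

For $\rho\le|z|<2\rho$, use (13) with the summand belonging to $\rho$. The inequality $l!\ge x^le^{-x}$ at $x=\eta^2S_\rho/\rho$ gives $\sigma^{2l}l!\ge\eta^{4l}e^{-x}$. Also
$$\log(\ell_i/v_i)\le\log(1/\eta)+\log_+(2\eta\ell_i/|z|).$$
So (10) holds with
$$L=Ck\log(1/\eta)+\eta^2S_\rho/\rho+2\sum_i\log_+(2\eta\ell_i/|z|).$$
The last two terms have total integral at most $C\eta^2(\sum\rho S_\rho+\sum\ell_i^2)\le C\eta^2$. By (11),
$$J\le C\bigl(\Phi\log(1/\eta)+\eta\bigr).$$
Choosing $\eta=(2+1/\Phi)^{-1}$ completes the proof. ∎

Theorems 3.1 and 4.1 together prove Theorem 2.1.

**Remark 4.6.** In particular, $J_{\mathbb R}\le CJ$ for real symmetric pairs. Allowing complex bases improves their joint diagonalization error by at most an absolute factor.

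**Remark 4.7.** We do not settle here whether the logarithm is necessary for complex pairs, and we have not optimized the constants. Evaluating $\Phi$ involves no search over bases, but its integrand requires spectral decompositions at each $z$, so it costs more than the unweighted commutator norm.

## References

1. J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. arXiv:1906.11819.
2. M. Bansil, I. Kachkovskiy. On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.
3. A. Böttcher, D. Wenzel. The Frobenius norm and the commutator. *Linear Algebra Appl.* 429:1864–1885, 2008.
4. J.-F. Cardoso, A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.* 17:161–164, 1996.
5. N. Filonov, I. Kachkovskiy. A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002.
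6. V. L. Girko. Circular law. *Theory Probab. Appl.* 29:694–706, 1985.
7. K. Glashoff, M. M. Bronstein. Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135.
8. L. Glebsky. Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. arXiv:1002.3082.
9. L. Gurvits. The van der Waerden conjecture for mixed discriminants. *Adv. Math.* 200:435–454, 2006.
10. P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.* 4:24–40, 1962.
11. I. Kachkovskiy, Y. Safarov. Distance to normal elements in C\*-algebras of real rank zero. *J. Amer. Math. Soc.* 29:61–80, 2016.
12. A. Kovnatsky, M. M. Bronstein, A. M. Bronstein, K. Glashoff, R. Kimmel. Coupled quasi-harmonic bases. *Computer Graphics Forum*, 2013.
13. R. Kress, H. L. de Vries, R. Wegmann. On nonnormal matrices. *Linear Algebra Appl.* 8:109–120, 1974.
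14. H. Lin. Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.* 13:193–233, 1997.
15. P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.* 193:291–313, 2002.
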